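\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{The}[Def]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\amax}{A_{\max}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\LR}{\textnormal{\textsc{Lowrate}}}
\newcommand{\UL}{\textnormal{\textsc{Ucrl-Local}}}

\title{Learning to Control a Birth and Death Process:\\ The Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study undiscounted reinforcement learning in a speed-controlled queue with impatient jobs, with $S$ states and $A$ actions. For this problem, Anselmi, Gaujal and Rebuffi obtained a regret bound whose leading term, of order $\sqrt{AT\log(AT)}$, has a constant exponential in the load, and whose second term is superexponential in $S$. We give an algorithm whose regret is $O(\sqrt{\kappa T/U})$ plus terms polylogarithmic in $T$ that are bounded independently of $S$ and of the diameter. Here, $\kappa$ and $U$ are the minimum and the sum of the maximal arrival, abandonment and service rates. A lower bound shows that $\sqrt{\kappa T/U}$ is the order of the minimax regret for large $T$, up to absolute constants and for all values of the parameters. On each fixed instance, the expected regret of the same algorithm is bounded in $T$. Finally, we show that the diameter can also be removed by a learner that ignores the parametric form of the queue.
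\end{abstract}

\section{Introduction}

For a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$, the worst-case regret after $T$ steps is at least of order $\sqrt{DSAT}$~\cite{JOA}. This rate is now attained up to logarithmic factors, even with $D$ replaced by the span of the optimal bias~\cite{ZJ,BZ}, and recent bounds also adapt to the variance of the transitions~\cite{ZZC}. For MDPs described by a few parameters, the factor $\sqrt{SA}$ can be replaced by the number of parameters, but the diameter or the span remains~\cite{WZG,Chae}.

\paragraph{Learning in Queueing Systems.}
These guarantees fit queues poorly, because a stable queue almost never fills its buffer. Anselmi, Gaujal and Rebuffi~\cite{AGR} made this point for a class $\M$ of queues where jobs arrive at rate at most $\lambda$, each job abandons at rate $\mu$, and the controller chooses the server speed. In $\M$, the diameter is superexponential in $S$. For costs bounded by $\rmax$, their main theorem bounds the expected regret of a variant of \textsc{Ucrl2} by
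\begin{equation}\label{eq:old}
19\sqrt{E_2AT\log(2AT)}+97\,\rmax D^2SA\max\{Q_{\max},T^{1/4}\}\log^2(2AT),
\end{equation}
where $E_2\le 60\,\rmax^2e^{2\lambda/\mu}(1+\lambda^2/\mu^2)$ and $Q_{\max}\ge D^2$. The first term is free of $S$. However, the second one exceeds the trivial bound $\rmax T$ as long as $T\le D^2$, and no lower bound specific to $\M$ is given.

Later work has obtained diameter-free bounds for admission control~\cite{AGR2,WBZ} and, with a generative model, sample complexity bounds under a Lyapunov condition~\cite{LC}. To our knowledge, the following question has remained open:
\emph{What is the best possible regret in $\M$, and can it be reached without paying for the diameter in any term?}

\paragraph{Our Contribution.}
We answer both parts of this question. Let $\kappa$ be the minimum, and $U$ the sum, of the three maximal rates $\lambda_{\max}$, $(S-1)\mu_{\max}$ and $\amax$. Starting from an empty queue, our algorithm \LR{} has expected regret at most an absolute constant times
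\[
\rmax\Big(\sqrt{\kappa T/U}+\big(\lambda/\mu+\log (2T)\big)\log (2T)+A\Big);
\]
see Theorem~\ref{th:main}. Since $\kappa/U\le1/3$, the leading term of~\eqref{eq:old} loses its factors $e^{\lambda/\mu}$, $\sqrt A$ and $\sqrt{\log(2AT)}$, and the term in $D$ disappears. On each fixed MDP of $\M$, the expected regret of \LR{} is moreover bounded in $T$. Theorem~\ref{th:lower} shows that no algorithm can improve the worst-case leading term by more than an absolute constant.

Unlike the algorithm of~\cite{AGR}, \LR{} uses the parametric form of $\M$. In Theorem~\ref{th:local}, we remove the diameter and the exponential factor without this knowledge, on a larger class that allows noisy energy costs. Both upper bounds concern new algorithms, and we make no claim about \textsc{Ucrl2} itself.

The intuition is that one more job in the queue never costs more than one missed deadline. If the learner's model has this property too, an error on a rate is paid once per job, whatever the size of the buffer.

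\section{Reinforcement Learning Framework}

Let $M$ be a unichain MDP with states $\mathcal S=\{0,\dots,S-1\}$, $S\ge2$, and an action set $\mathcal A$ of size $A$. At step $t\ge1$, the learner sees $s_t$, chooses $a_t$, and observes a cost $c_t\in[0,\rmax]$ and the next state. The state $s_1$ is deterministic. We denote by $\F_t$ the history of the system up to and including the choice of $a_t$. We write $X\lesssim Y$ if $X\le KY$ for an absolute constant $K$, and $\|X\|_2:=(\E X^2)^{1/2}$.

\subsection{Undiscounted Regret}

\begin{Def}[Regret]
If $\gamma^*$ is the optimal average cost of $M$, the regret of a learning algorithm $\mathbb L$ is
$\Reg(M,\mathbb L,T):=\sum_{t=1}^Tc_t-T\gamma^*$.
\end{Def}

With rewards $\rmax-c_t$, this is the regret considered in~\cite{JOA,AGR}.

\subsection{Increments of the Bias}

We use the following standard fact~\cite[Section~8.4]{Put}. In a finite unichain MDP, the optimality equation
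\[
\gamma+h(s)=\min_a\E[c_t+h(s_{t+1})\mid s_t=s,a_t=a],\qquad s\in\mathcal S,
\]
has a solution $(\gamma,h)$, every solution has $\gamma=\gamma^*$, and any policy attaining the minima is optimal.

An \emph{increment vector} is a function $d:\{0,\dots,S\}\to\mathbb R$ with $d(0)=d(S)=0$. We associate with it $h_d(s):=\sum_{i\le s}d(i)$. Suppose that the state moves up by one with probability $p(s,a)$, moves down by one with probability $q(s,a)$, and otherwise stays. If $\bar c(s,a)$ is the mean cost, then
\begin{equation}\label{eq:step}
\E[c_t+h_d(s_{t+1})-h_d(s_t)\mid\F_t]=\bar c(s_t,a_t)+p(s_t,a_t)d(s_t+1)-q(s_t,a_t)d(s_t).
\end{equation}

\section{Controlled Birth and Death Processes with Impatient Jobs}

We recall the class $\M$ of~\cite{AGR0,AGR}. The state is the number of jobs and the action is a speed in $\mathcal A=\{0,\dots,\amax\}$, with $\amax\ge1$. The unknowns are the rates $\lambda\in(0,\lambda_{\max}]$ and $\mu\in(0,\mu_{\max}]$, a penalty $C>0$, and a convex power function $w\ge0$. Set
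\[
x(s):=\frac{s}{S-1},\qquad \theta:=(S-1)\mu,\qquad\theta_{\max}:=(S-1)\mu_{\max},
\]
\[
U:=\lambda_{\max}+\theta_{\max}+\amax,\qquad \kappa:=\min\{\lambda_{\max},\theta_{\max},\amax\}.
\]
In state $s$ and under speed $a$, at most one of the following events occurs:
\begin{itemize}
\item an \emph{arrival} ($s\to s+1$), with probability $\lambda(1-x(s))/U$;
\item a deadline \emph{miss} ($s\to s-1$), with probability $\theta x(s)/U=\mu s/U$;
\item a \emph{completion} ($s\to s-1$), with probability $a\1_{s>0}/U$.
\end{itemize}
The cost of the step is $w(a)/U$, plus $C$ if a miss occurs. The learner knows $S$, $\amax$, $\lambda_{\max}$, $\mu_{\max}$ and a bound $\rmax\ge C+\max_aw(a)/U$, and $\M$ is the set of MDPs compatible with these five numbers. Our upper bounds hold for any valid $\rmax$, in particular for the one used in~\cite{AGR}. The learner observes only states and costs.

\subsection{Properties of \texorpdfstring{$\M$}{M}}

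For $\lambda,\theta\ge0$ and an increment vector $d$, define
\[
Q(s,a;d):=w(a)+C\theta x(s)+\lambda(1-x(s))\,d(s+1)-(a+\theta x(s))\,d(s).
\]
The right-hand side of~\eqref{eq:step} equals $Q(s_t,a_t;d)/U$. With $g:=U\gamma^*$, the optimality equation becomes
\begin{equation}\label{eq:opt}
\min_aQ(s,a;d)=g\qquad\text{for all }s\in\mathcal S.
\end{equation}
Let $\bar C:=C\theta/(\lambda+\theta)$, with $\bar C:=0$ if $\theta=0$. Substituting $f:=\bar C-d$ cancels the holding cost:
\begin{equation}\label{eq:reduced}
Q(s,a;d)=\lambda\bar C+w(a)-a\,d(s)-\lambda(1-x(s))f(s+1)+\theta x(s)f(s).
\end{equation}

\begin{Lem}\label{lem:bias}
For all $\lambda,\theta\ge0$, equation~\eqref{eq:opt} has a solution $(g,d)$ such that $0\le d\le\bar C$ and
\begin{equation}\label{eq:flux}
\lambda(1-x(s))f(s+1)\le C\amax,\qquad\theta x(s)f(s)\le C\amax\qquad\text{for all }s\in\mathcal S.
\end{equation}
If $\theta>0$, every solution has these properties. If $\theta=0$, one can take $d=0$.
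\end{Lem}

The bound $d\le C$ is known from~\cite{AGR0}. We need the sharper bound $\bar C$ and~\eqref{eq:flux} to obtain the minimum of the three rates. Next, define
\[
\bar s:=\max_{t\le T+1}s_t,\qquad H_T:=\min\{S,\ s_1+\lambda/\mu+\log_2(2T)\}.
\]

\begin{Lem}\label{lem:max}
In a birth and death MDP with $p(s,a)\le\lambda/U$ and $q(s,a)\ge\mu s/U$, every learning algorithm satisfies $\|\bar s+1\|_2\lesssim H_T$.
\end{Lem}

Both lemmas are proved in Appendix~\ref{app:tech}.

\subsection{Applying Optimism in \texorpdfstring{$\M$}{M}}

Let $B_t$, $L_t$ and $V_t$ be the numbers of arrivals, misses and completions before step $t$. If $\tau_k$ and $\tau'_k$ are the steps of the $k$-th arrival and of the $k$-th miss, set
\[
\hat\lambda_k:=\frac{kU}{\sum_{t\le\tau_k}(1-x(s_t))},\qquad\hat\theta_k:=\frac{kU}{\sum_{t\le\tau'_k}x(s_t)}.
\]
Let $\mathcal D:=\{4,8,16,\dots\}$. We write $[j]$ for the largest element of $\mathcal D\cup\{0\}$ that is at most $j$, and $N_t$ for the smallest element of $\mathcal D$ that is at least $\kappa t/U$. With $b(k,N):=2\sqrt{(\log(N/k))_+/k}$, the optimistic rates are
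\begin{equation}\label{eq:rates}
\tilde\lambda_t:=\big(1-b([B_t],N_t)\big)_+\hat\lambda_{[B_t]},\qquad
\tilde\theta_t:=\big(1-b([L_t],N_t)\big)_+\hat\theta_{[L_t]},
\end{equation}
where $\tilde\lambda_t:=0$ if $[B_t]=0$ and $\tilde\theta_t:=0$ if $[L_t]=0$.

\medskip\noindent\textbf{The \LR{} algorithm.}
\begin{enumerate}
\item \emph{Calibration.} For each $a\in\mathcal A$ in turn, play $a$ until a step occurs at which the state does not decrease. The cost of that step is $w(a)/U$.
\item \emph{Episodes.} After calibration, an episode is a maximal interval on which $(N_t,[B_t],[L_t])$ is constant. At its start, compute a solution $(\tilde g_t,\tilde d_t)$ given by Lemma~\ref{lem:bias} for the rates $(\tilde\lambda_t,\tilde\theta_t)$. During the episode, play $a_t\in\arg\min_a\{w(a)-a\,\tilde d_t(s_t)\}$.
\end{enumerate}

Once $w$ is known, the costs identify all misses, past and future, and any miss reveals $C$. Before the first miss, $\tilde\theta_t=0$ and $\tilde d_t=0$, so $C$ is not needed. The algorithm does not need $T$ either.

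Planning exactly in a queue with optimistic rates, so that the bias of the model inherits the structure of the problem, is the approach of Weber, Bu\v{s}i\'c and Zhu~\cite{WBZ} for admission control. The form of $b$ is borrowed from the bandit algorithm \textsc{Moss}~\cite{AB}.

\subsection{Learning without the Parametric Form}\label{sec:local}

Let $\mathcal B$ be the class of birth and death MDPs with costs in $[0,\rmax]$ such that, for some numbers $\lambda,\mu,U>0$ and $\sigma\ge0$ unknown to the learner:
\begin{enumerate}
\item[i)] $p(s,a)\le\lambda/U$ and $q(s,a)\ge\mu s/U$;
\item[ii)] the cost at $(s,a)$ has variance at most $v(s,a):=\rmax^2(p(s,a)+q(s,a))+\sigma^2$;
\item[iii)] the optimality equation has a solution with $|h(s)-h(s-1)|\le\rmax$ for all $s\ge1$.
\end{enumerate}
By Lemma~\ref{lem:bias}, $\M\subset\mathcal B$ with $\sigma=0$.

\medskip\noindent\textbf{The \UL{} algorithm.} Let $\nu_t(s,a)$ count the visits to $(s,a)$ before step $t$. An episode ends as soon as one of these counts reaches a value in $\{1,2,4,\dots\}$. At the first step $t$ of an episode, proceed as follows.
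\begin{enumerate}
\item For each $(s,a)$, build confidence intervals within $[0,1]$ for $\bar c(s,a)/\rmax$, $p(s,a)$ and $q(s,a)$. If $\nu:=\nu_t(s,a)\le1$, take $[0,1]$. Otherwise, take the points within distance
\begin{equation}\label{eq:bern}
\sqrt{2\hat v\ell_t/\nu}+\frac{7\ell_t}{3(\nu-1)},\qquad\ell_t:=\log(30At^5),
\end{equation}
of the empirical mean, where $\hat v$ is the unbiased sample variance.
\item Let $\underline Q(s,a;d)$ be the minimum of $\bar c+p\,d(s+1)-q\,d(s)$ over these intervals. Among the increment vectors with $|d|\le\rmax$, choose one that minimizes $\max_s\min_a\underline Q(s,a;d)$.
\item During the episode, play in state $s$ an action that minimizes $\underline Q(s,\cdot\,;d)$.
\end{enumerate}

The function $\min_a\underline Q(s,a;d)$ is non-increasing in $d(s)$ and non-decreasing in $d(s+1)$. Hence, one can test whether a level is attainable in step~2 by sweeping $s$ downwards and taking the smallest admissible $d(s)$. Constraining the bias of the optimistic model goes back to~\cite{BT,FPLO}, and constraints on bias differences appear in~\cite{ZJ,BZ}.

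\section{Minimax Regret on \texorpdfstring{$\M$}{M}}

\subsection{Main Result}

\begin{The}\label{th:main}
There is an absolute constant $K$ such that, for all $M\in\M$ and $T\ge1$,
\begin{equation}\label{eq:main}
\E[\Reg(M,\LR,T)]\le KC\sqrt{\frac{\kappa T}{U}}+KC\,H_T\log_2(2T)+(2A+s_1)\rmax.
\end{equation}
Moreover, $\sup_T\E[\Reg(M,\LR,T)]<\infty$ for every $M\in\M$.
\end{The}

The last supremum depends on $M$. The next theorem shows that it cannot be bounded uniformly over $\M$, and that the first term of~\eqref{eq:main} is optimal.

\begin{The}\label{th:lower}
Let $s_1=0$ and let $\mathbb L$ be any learning algorithm.
\begin{enumerate}
\item[(a)] For every $T\ge U/\kappa$, there is an $M\in\M$ such that
\[
\E[\Reg(M,\mathbb L,T)]\ge\rmax\left(\frac1{3200}\sqrt{\frac{\kappa T}{U}}-\frac S4\right).
\]
\item[(b)] If $\amax\ge2$, then for every $T\ge1$ there is an $M\in\M$ with $\lambda\le\mu$ such that
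\[
\E[\Reg(M,\mathbb L,T)]\ge\rmax\big(c\sqrt{T/U}-1\big),
\]
where $c>0$ depends only on $\lambda_{\max}$, $\mu_{\max}$ and $\amax$.
\end{enumerate}
\end{The}

By Theorem~\ref{th:main} and part~(a), as soon as $\sqrt{\kappa T/U}\ge A+1600\,S\log_2(2T)$, the minimax regret from an empty queue is
\[
\inf_{\mathbb L}\sup_{M\in\M}\E[\Reg(M,\mathbb L,T)]
=\Theta\left(\rmax\sqrt{\frac{\min\{\lambda_{\max},(S-1)\mu_{\max},\amax\}}{\lambda_{\max}+(S-1)\mu_{\max}+\amax}\;T}\right),
\]
with absolute constants. Part~(b) covers short horizons and bounded loads. For fixed $\lambda_{\max}$, $\mu_{\max}$ and $\amax\ge2$, the minimax regret over the MDPs with $\lambda\le\mu$ is of order $\rmax\sqrt{T/S}$ for all $S$ and $T$, up to an additive $O(\rmax\log^2(2T))$. The decay in $S$ is an effect of uniformization: $T$ steps represent only $T/U$ units of physical time.

\begin{The}\label{th:local}
For all $M\in\mathcal B$ and $T\ge1$,
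\[
\E[\Reg(M,\UL,T)]\lesssim\sqrt{\Big(\rmax^2\frac\lambda U+\sigma^2\Big)H_TAT\log(2AT)}+\rmax AH_T^2\log^2(2AT).
\]
\end{The}

\subsection{Comparison with Other Bounds}

We start with~\eqref{eq:old}. As in~\cite{AGR}, the learner of Theorem~\ref{th:local} is given only $\rmax$ and the support of the transitions. On $\M$, we have $H_T\lambda/U\le S\lambda/U\le2\lambda/\mu$, so its leading term is $O(\rmax\sqrt{(\lambda/\mu)AT\log(2AT)})$. The exponential dependence on the load thus becomes a square root, and the second term of~\eqref{eq:old} becomes polylogarithmic. Theorem~\ref{th:main} goes on to remove the load, $\sqrt A$ and the logarithm from the leading term.

Among general results, the strongest that we know for $\M$ is the variance-dependent bound of Zamir, Zurek and Chen~\cite{ZZC}. For $\rmax=1$, it reads $\tilde O(\sqrt{SA\,\mathrm{Var}}+\Gamma\,\mathrm{span}(h^*)SA)$, where $\mathrm{Var}$ is the cumulative variance of the optimal value function along the trajectory and $\Gamma$ is the maximal number of successors of a state-action pair. In $\M$ with fixed rates, $\mathrm{Var}$ scales with the number of jumps, which is of order $T/S$, and the span is linear in $S$. This gives $\tilde O(\sqrt{AT}+S^2A)$. In the same regime, Theorem~\ref{th:local} gives $\tilde O(\sqrt{AT/S}+A)$ and Theorem~\ref{th:main} gives $O(\sqrt{T/S}+\log^2(2T)+A)$. Bounds for linear mixture MDPs~\cite{WZG,Chae} exploit the small number of parameters, but they contain $\sqrt{DT}$ or $\sqrt{\mathrm{span}(h^*)T}$, which is at least of order $\sqrt{ST}$ here.

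Finally, related results exist for other queueing problems. For admission control with $m$ classes and known service rates, the regret bound of~\cite{WBZ} is $O(S\log T+\sqrt{mT\log T})$ in continuous time, and the dependence on $S$ vanishes with infinitely many servers. Regret bounded in $T$ is known for server selection~\cite{SSM} and for admission control with a non-zero optimal threshold~\cite{CSZ}. These results do not cover $\M$, where a high speed hides the abandonment rate from the learner.

\subsection{Sketch of the Proof}

We apply~\eqref{eq:step} to the bias of the optimistic queue. Its increments are at most $C$, so each episode contributes a boundary term of at most $C\bar s$, and there are $O(\log(2T))$ episodes. We never compare this bias with a bias of the true MDP, which is the step that produces the factor $D^2$ in~\eqref{eq:old}.

Consider now the steps where $N_t=N$. While fewer than $N$ arrivals have been observed, the $k$-th arrival is charged the relative error on $\lambda$, which is about $\sqrt{(1+\log(N/k))/k}$. These charges sum to $O(\sqrt N)$, and the same holds for misses. All remaining relative errors are of order $N^{-1/2}$, so it suffices to show that their total weight is about $N$. There is one argument for each possible value of $\kappa$. If $\kappa=\lambda_{\max}$, few jobs enter. If $\kappa=\theta_{\max}$, an arrival costs at most $\bar C\le C\theta/\lambda$. If $\kappa=\amax$, we add a linear function to the optimistic bias and use~\eqref{eq:flux}.

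For Theorem~\ref{th:lower}(a), we take $w$ linear. By~\eqref{eq:reduced}, serving is then profitable exactly when the slope of $w$ is below $\bar C$, and we build two close MDPs on either side of this threshold.

\section{Conclusions}

The minimax regret of the speed scaling problem of~\cite{AGR} is governed by the slowest of its three maximal rates, and it is attained with lower-order terms that are bounded independently of the buffer size. The main structural input is a bound on the local increments of the bias. We have not determined whether the term $H_T\log T$ is necessary, nor whether the bound of Theorem~\ref{th:local} is optimal on $\mathcal B$.

\begin{thebibliography}{99}
\bibitem{AGR0} J.~Anselmi, B.~Gaujal, L.-S.~Rebuffi. Optimal speed profile of a DVFS processor under soft deadlines. \emph{Performance Evaluation}, 152, 2021.
\bibitem{AGR} J.~Anselmi, B.~Gaujal, L.-S.~Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. \emph{NeurIPS}, 2022. arXiv:2302.10667.
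\bibitem{AGR2} J.~Anselmi, B.~Gaujal, L.-S.~Rebuffi. Learning optimal admission control in partially observable queueing networks. arXiv:2308.02391.
\bibitem{AB} J.-Y.~Audibert, S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{BT} P.~Bartlett, A.~Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{UAI}, 2009.
\bibitem{BZ} V.~Boone, Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
\bibitem{Chae} W.~Chae, K.~Hong, Y.~Zhang, A.~Tewari, D.~Lee. Learning infinite-horizon average-reward linear mixture MDPs of bounded span. \emph{AISTATS}, 2025.
\bibitem{CSZ} A.~Cohen, V.~Subramanian, Y.~Zhang. Learning-based optimal admission control in a single server queuing system. arXiv:2212.11316.
\bibitem{FPLO} R.~Fruit, M.~Pirotta, A.~Lazaric, R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
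\bibitem{JOA} T.~Jaksch, R.~Ortner, P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{LC} C.~Lu, Z.~Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418.
\bibitem{MP} A.~Maurer, M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{Put} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SSM} T.~Stahlbuhk, B.~Shrader, E.~Modiano. Learning algorithms for minimizing queue length regret. arXiv:2005.05206.
\bibitem{Tsy} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WBZ} L.~Weber, A.~Bu\v{s}i\'c, J.~Zhu. Reinforcement learning and regret bounds for admission control. \emph{ICML}, 2024. arXiv:2406.04766.
\bibitem{WZG} Y.~Wu, D.~Zhou, Q.~Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2102.07301.
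\bibitem{ZZC} G.~Zamir, M.~Zurek, Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
\bibitem{ZJ} Z.~Zhang, X.~Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. \emph{NeurIPS}, 2019.
\end{thebibliography}

\newpage
\appendix

Appendices~\ref{app:main}, \ref{app:lower} and~\ref{app:local} prove the three theorems in order. The lemmas on the bias, the queue length and the estimators are proved in Appendix~\ref{app:tech}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The symbols $Q,g,d,\bar C$ refer to the true rates, and $\tilde Q_t,\tilde g_t,\tilde d_t,\tilde C_t$ are their counterparts for $(\tilde\lambda_t,\tilde\theta_t)$. Let $p_t:=\lambda(1-x(s_t))/U$ and $q_t:=\theta x(s_t)/U$ be the conditional probabilities of an arrival and of a miss at step $t$.

\subsection{Decomposition of the regret}

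Let $t_0$ be the last step of the calibration. Exactly $A$ calibration steps do not decrease the state, so at most $s_1+A$ steps decrease it. Hence $t_0\le2A+s_1$.

We call a step $t>t_0$ \emph{shifted} if $\kappa=\amax$ and $\min\{B_t,L_t\}\ge N_t$, and \emph{plain} otherwise. Since $N_t\in\mathcal D$, all steps of an episode have the same type. Define an increment vector $d_t$ by
\[
d_t(s):=\begin{cases}\tilde d_t(s)&\text{if $t$ is plain},\\ \tilde d_t(s)+\bar C-\tilde C_t&\text{if $t$ is shifted},\end{cases}\qquad1\le s\le S-1.
\]
It is $\F_t$-measurable and constant on episodes, and $|d_t|\le C$ by Lemma~\ref{lem:bias}. Put $\delta_t:=(Q(s_t,a_t;d_t)-g)/U$. By~\eqref{eq:step},
\begin{equation}\label{eq:dec}
\E[\Reg]\le(2A+s_1)\rmax+\E\underbrace{\sum_{t_0<t\le T}\big(h_{d_t}(s_t)-h_{d_t}(s_{t+1})\big)}_{R_{\rm ep}}+\E\underbrace{\sum_{t_0<t\le T}\delta_t}_{R_{\rm model}}.
\end{equation}

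\subsection{Bound on \texorpdfstring{$R_{\rm ep}$}{Rep}}

Within an episode, the sum telescopes to at most $C\bar s$. Each of $N_t$, $[B_t]$ and $[L_t]$ changes at most $\log_2T$ times up to step $T$, so there are at most $3\log_2(2T)$ episodes. Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:Rep}
\E[R_{\rm ep}]\lesssim CH_T\log_2(2T).
\end{equation}

\subsection{Errors of the optimistic model}

For $N\in\mathcal D$, let $\mathcal T_N:=\{t:t_0<t\le T,\ N_t=N\}$. All steps of $\mathcal T_N$ are at most $T_N:=\min\{T,\lfloor NU/\kappa\rfloor\}$. Define
\[
\zeta_t:=\1_{B_t<N_t}(1-\tilde\lambda_t/\lambda)_+\,p_t+\1_{L_t<N_t}(1-\tilde\theta_t/\theta)_+\,q_t.
\]

\begin{Lem}\label{lem:est}
For every $N\in\mathcal D$, we have $\E\sum_{t\in\mathcal T_N}\zeta_t\lesssim\sqrt N$. Moreover, there is a random variable $\varepsilon=\varepsilon_N\ge0$ with $\E\varepsilon^2\le300/N$ such that, for all $t\in\mathcal T_N$:
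\begin{enumerate}
\item[i)] $\tilde\lambda_t\le(1+\varepsilon)\lambda$ and $\tilde\theta_t\le(1+\varepsilon)\theta$;
\item[ii)] $\lambda\le(1+\varepsilon)\tilde\lambda_t$ if $B_t\ge N$, and $\theta\le(1+\varepsilon)\tilde\theta_t$ if $L_t\ge N$.
\end{enumerate}
\end{Lem}

The proof is in Appendix~\ref{app:est}. The variable $\varepsilon$ depends on the whole trajectory. We use it only in pathwise inequalities, followed by the Cauchy--Schwarz inequality.

Let $m^\pi$ be the stationary measure of a policy $\pi$ in $M$, and $g^\pi/U$ its average cost. Averaging~\eqref{eq:step} shows that, for every increment vector $d'$,
\begin{equation}\label{eq:avg}
g^\pi=\sum_sm^\pi(s)\,Q(s,\pi(s);d').
\end{equation}
We also have, by definition of $Q$,
\begin{equation}\label{eq:diff}
(Q-\tilde Q_t)(s,a;d')=(\lambda-\tilde\lambda_t)(1-x(s))\,d'(s+1)+(\theta-\tilde\theta_t)\,x(s)\,(C-d'(s)).
\end{equation}

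\begin{Lem}\label{lem:gain}
For $t\in\mathcal T_N$, we have $\tilde g_t-g\le2C\varepsilon\min\{\lambda,\theta\}$.
\end{Lem}

\begin{proof}
Let $\pi$ be optimal in $M$ and $\bar x:=\sum_sm^\pi(s)x(s)$. In stationarity, arrivals balance departures. Thus $\lambda(1-\bar x)\ge\theta\bar x$, that is, $\bar x\le\lambda/(\lambda+\theta)$. Since $\tilde g_t\le\tilde Q_t(s,\pi(s);\tilde d_t)$ for all $s$, equations~\eqref{eq:avg} and~\eqref{eq:diff} with $d'=\tilde d_t$ give
\[
\tilde g_t-g\le(\tilde\lambda_t-\lambda)_+\tilde C_t+C(\tilde\theta_t-\theta)_+\frac{\lambda}{\lambda+\theta}.
\]
The second term is at most $C\varepsilon\min\{\lambda,\theta\}$. For the first one, use $(\tilde\lambda_t-\lambda)_+\le\frac{\varepsilon}{1+\varepsilon}\tilde\lambda_t$ together with
\begin{equation}\label{eq:harm}
\tilde\lambda_t\tilde C_t\le C\min\{\tilde\lambda_t,\tilde\theta_t\}\le C(1+\varepsilon)\min\{\lambda,\theta\}.
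\end{equation}
This bounds it by $C\varepsilon\min\{\lambda,\theta\}$ as well.
\end{proof}

\subsection{Bound on \texorpdfstring{$R_{\rm model}$}{Rmodel}}

We fix $N\in\mathcal D$ and show that
\begin{equation}\label{eq:phase}
\E\sum_{t\in\mathcal T_N}\delta_t\lesssim C\big(\sqrt N+H_T/\sqrt N\big).
\end{equation}

\subsubsection{Plain steps}

The action $a_t$ satisfies $\tilde Q_t(s_t,a_t;\tilde d_t)=\tilde g_t$. Hence, for a plain step $t\in\mathcal T_N$, equation~\eqref{eq:diff} gives
\[
\delta_t\le\frac{\tilde g_t-g}{U}+\tilde C_t(1-\tilde\lambda_t/\lambda)_+\,p_t+C(1-\tilde\theta_t/\theta)_+\,q_t.
\]
If $B_t\ge N$, then $(1-\tilde\lambda_t/\lambda)_+\le\varepsilon\min\{1,\tilde\lambda_t/\lambda\}$. By~\eqref{eq:harm}, the middle term is then at most $C\varepsilon\min\{p_t,(1+\varepsilon)\theta/U\}$. If $L_t\ge N$, the last term is at most $C\varepsilon q_t$. With Lemma~\ref{lem:gain}, we obtain in all cases
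\[
\delta_t\le C\zeta_t+C\varepsilon W_t,\qquad W_t:=\frac{2\min\{\lambda,\theta\}}U+\min\Big\{p_t,\frac{(1+\varepsilon)\theta}U\Big\}+q_t.
\]
Lemma~\ref{lem:est} handles the terms $\zeta_t$. It remains to bound $\E[\varepsilon\sum_t\chi_tW_t]$, where $\chi_t$ is the $\F_t$-measurable indicator that $t$ is a plain step of $\mathcal T_N$.

If $\kappa=\theta_{\max}$, then $W_t\le(4+\varepsilon)\kappa/U$. The expectation is at most $N\,\E[\varepsilon(4+\varepsilon)]\lesssim\sqrt N$.

Otherwise, we use $\min\{\lambda,\theta\}/U\le p_t+q_t$, which gives $W_t\le3(p_t+q_t)$. Let $G$ be the total number of arrivals and misses at the steps with $\chi_t=1$. By Lemma~\ref{lem:comp} below,
\[
\E\Big[\varepsilon\sum_t\chi_tW_t\Big]\le3\|\varepsilon\|_2\Big\|\sum_t\chi_t(p_t+q_t)\Big\|_2\le6\|\varepsilon\|_2\|G\|_2.
\]
So it suffices to prove $\|G\|_2\lesssim N+H_T$. Note that a binomial variable with parameters $(T_N,\kappa/U)$ has $L^2$ norm at most $\sqrt{N^2+N}\le2N$.
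\begin{itemize}
\item Suppose $\kappa=\lambda_{\max}$. Each miss removes a job, so $G\le2B_{T_N+1}+s_1$. The variable $B_{T_N+1}$ is stochastically dominated by the binomial above, and $s_1\le H_T$.
\item Suppose $\kappa=\amax$. Let $t$ be the last step with $\chi_t=1$; if there is none, $G=0$. Then $\min\{B_t,L_t\}\le N-1$ and $B_t-L_t=V_t+s_t-s_1$. Therefore
\[
G\le B_t+L_t+1\le2N+|B_t-L_t|\le2N+V_{T_N+1}+\bar s.
\]
The variable $V_{T_N+1}$ is dominated by the same binomial, and Lemma~\ref{lem:max} bounds $\bar s$.
\end{itemize}

\subsubsection{Shifted steps}

Let $t\in\mathcal T_N$ be shifted. By Lemma~\ref{lem:est}, both $\lambda/\tilde\lambda_t$ and $\theta/\tilde\theta_t$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$. In particular, $|\lambda-\tilde\lambda_t|\le\varepsilon\tilde\lambda_t$ and $|\theta-\tilde\theta_t|\le\varepsilon\tilde\theta_t$. Since $\bar C/C$ is a $\frac14$-Lipschitz function of $\log(\theta/\lambda)$, we also have $|\bar C-\tilde C_t|\le C\varepsilon$.

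The shift is chosen so that $\bar C-d_t$ and $\tilde f:=\tilde C_t-\tilde d_t$ agree on $\{1,\dots,S-1\}$. Their values at $0$ and $S$ have coefficient zero in~\eqref{eq:reduced}. With $\Delta_t:=\lambda\bar C-\tilde\lambda_t\tilde C_t$, that identity gives, for all $(s,a)$,
\begin{align*}
\big|Q(s,a;d_t)-\tilde Q_t(s,a;\tilde d_t)-\Delta_t\big|
&\le a|\bar C-\tilde C_t|+\varepsilon\tilde\lambda_t(1-x(s))\tilde f(s+1)+\varepsilon\tilde\theta_tx(s)\tilde f(s)\\
&\le3C\varepsilon\amax,
\end{align*}
where we applied~\eqref{eq:flux} to the optimistic rates. We use this estimate twice. At $(s_t,a_t)$, it yields $Q(s_t,a_t;d_t)\le\tilde g_t+\Delta_t+3C\varepsilon\amax$. Inserted in~\eqref{eq:avg} for an optimal policy, it yields $g\ge\tilde g_t+\Delta_t-3C\varepsilon\amax$. As $\amax=\kappa$, we get $\delta_t\le6C\varepsilon\kappa/U$.

The shifted steps of $\mathcal T_N$ thus contribute at most $6CN\,\E\varepsilon\lesssim C\sqrt N$. This proves~\eqref{eq:phase}.

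\subsubsection{Summing over \texorpdfstring{$N$}{N}}

We sum~\eqref{eq:phase} over the $N\in\mathcal D$ with $N\le N_T\le\max\{4,2\kappa T/U\}$. Both sums are geometric and $H_T\ge1$, so $\E[R_{\rm model}]\lesssim C\sqrt{\kappa T/U}+CH_T$. Together with~\eqref{eq:dec} and~\eqref{eq:Rep}, this proves~\eqref{eq:main}.

\subsection{Bounded regret on a fixed MDP}

Fix $M\in\M$. The solution $(g,d)$ of~\eqref{eq:opt} is unique. Indeed, $g$ is unique and, since $\lambda>0$, the equation at $s<S-1$ determines $d(s+1)$ from $d(s)$.

Consider rates converging to $(\lambda,\theta)$. By Lemma~\ref{lem:bias}, their solutions stay in a compact set. Every limit point solves the true equation, so these solutions converge to $(g,d)$. As $\mathcal S\times\mathcal A$ is finite, there is thus an $\eta>0$ with the following property: if $t>t_0$ and both $|\tilde\lambda_t/\lambda-1|$ and $|\tilde\theta_t/\theta-1|$ are at most $\eta$, then $Q(s_t,a_t;d)=g$. Applying~\eqref{eq:step} with $d$ gives
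\begin{equation}\label{eq:gaps}
\E[\Reg]=\frac1U\sum_{t\le T}\E[Q(s_t,a_t;d)-g]+h_d(s_1)-\E[h_d(s_{T+1})].
\end{equation}
It therefore suffices to show that $\Pb(|\tilde\lambda_t/\lambda-1|>\eta)$ and $\Pb(|\tilde\theta_t/\theta-1|>\eta)$ are summable in $t$. We treat the first, as the second is identical.

We use the notation of Appendix~\ref{app:est}. There we show that $B_t$ dominates a binomial variable with parameters $(\lfloor(t-1)/2\rfloor,p_0)$ for some $p_0>0$. So, outside an event of probability exponentially small in $t$, we have $k:=[B_t]\ge p_0t/8$. Since $N_t\le4t$, this implies $b(k,N_t)\le\eta/2$ for all large $t$. By~\eqref{eq:bZ}, an error larger than $\eta$ then requires $Z_k>\eta/2$ for some $k\in\mathcal D$ with $k\ge p_0t/8$. By~\eqref{eq:Ztail} and a union bound, this also has exponentially small probability. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

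In both parts, we take $C=\rmax/2$ and two MDPs with the same $w$ and $C$. The learner's rule is then the same function of past actions and events in both. By the chain rule, the Kullback--Leibler divergence $\mathrm{KL}$ between the laws of the trajectory is the expected sum of the one-step divergences between the laws of the event. We use the standard inequalities $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$; see~\cite[Section~2.4]{Tsy}.

For the increment vector $d^\circ$ equal to $\bar C$ on $\{1,\dots,S-1\}$, identity~\eqref{eq:reduced} reads
\begin{equation}\label{eq:linear}
Q(s,a;d^\circ)=\lambda\bar C+w(a)-\bar Ca\1_{s>0}.
\end{equation}

\subsection{Part (a)}

Let $N:=\kappa T/U\ge1$, $\epsilon:=1/(30\sqrt N)$ and $w(a):=Ca/2$. Define $M_+,M_-\in\M$ by
\[
(\lambda_+,\theta_+):=((1-\epsilon)\kappa,\kappa),\qquad(\lambda_-,\theta_-):=(\kappa,(1-\epsilon)\kappa).
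\]
Then $\bar C_\pm=C/2\pm\eta$, where $\eta:=C\epsilon/(4-2\epsilon)\ge C\epsilon/4$. Let $V:=V_{T+1}$ be the number of completions. By~\eqref{eq:step} and~\eqref{eq:linear},
\[
\E_\pm\sum_{t\le T}c_t\ge\lambda_\pm\bar C_\pm T/U\mp\eta\,\E_\pm V-\bar C_\pm S.
\]

Next, we bound the optimal costs with~\eqref{eq:avg} and~\eqref{eq:linear}. In $M_-$, never serving gives $g_-\le\lambda_-\bar C_-$. In $M_+$, let $m$ be the stationary measure of the policy $s\mapsto\amax\1_{s>0}$. We have $\lambda_+m(0)=(\amax+\mu_+)m(1)$ and $\lambda_+,\mu_+\le\kappa\le\amax$. Hence $\amax(1-m(0))\ge\lambda_+/3$, and $g_+\le\lambda_+\bar C_+-\eta\lambda_+/3$. The expected regrets $R_\pm$ therefore satisfy
\begin{equation}\label{eq:two}
R_++R_-\ge\eta\big((1-\epsilon)N/3-(\E_+V-\E_-V)\big)-CS.
\end{equation}

In either MDP, no event occurs with probability at least $(U-\kappa-\amax)/U\ge\kappa/U$. Summing over an arrival, a miss and no event, the one-step $\chi^2$ divergence of $M_+$ from $M_-$ in state $s$ is at most
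\[
\frac{\epsilon^2\kappa}{U}\Big(1-x(s)+\frac{x(s)}{1-\epsilon}+1\Big)\le\frac{3\epsilon^2\kappa}U.
\]
Thus $\mathrm{KL}\le3\epsilon^2N=1/300$. Since $s_1=0$, we have $V\le B_{T+1}$ and $\E_\pm V^2\le N^2+N\le2N^2$. Writing $d\Pb_+-d\Pb_-$ as a difference of squares and applying Cauchy--Schwarz,
\[
\E_+V-\E_-V\le\sqrt{\mathrm{KL}}\,\sqrt{2\E_+V^2+2\E_-V^2}\le N\sqrt{8/300}\le N/6.
\]
As $(1-\epsilon)/3-1/6\ge3/20$, inequality~\eqref{eq:two} gives $R_++R_-\ge C\sqrt N/800-CS$. The larger of the two regrets is at least half of this quantity. \qed

\subsection{Part (b)}

Let $u:=\min\{\lambda_{\max},\mu_{\max}/4\}$ and $c_1:=u/(2\amax+6u)$. Assume first that $T\ge U/u$, and set $\epsilon:=c_1\sqrt{U/(6uT)}\le1/2$. Let $M$ and $M'$ have arrival rate $u$, abandonment rates $\mu=2u$ and $\mu'=2u(1+\epsilon)$, and $w(a)=\omega(a-1)_+$. The slope $\omega\in[0,C]$ is chosen below. Primes refer to $M'$.

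\emph{Visits to state 1.} In both MDPs and under any learner, $\E s_{t+1}\le(1-2u/U)\E s_t+u/U$. So $\E s_t\le1/2$ and $\Pb(s_t=0)\ge1/2$. The number of jumps $0\to1$ exceeds the number of jumps $1\to0$ by at most one, hence
\[
\frac{\amax+3u}{U}\sum_{t\le T}\Pb(s_t=1)\ge\frac{uT}{2U}-1,\qquad\text{and so}\qquad\sum_{t\le T}\Pb(s_t=1)\ge c_1T-U.
\]
This holds for every horizon, so every policy gives stationary mass at least $c_1$ to state $1$.

\emph{Choice of $\omega$.} Equation~\eqref{eq:opt} at $s=0$ gives $g=u\,d(1)$ and $g'=u\,d'(1)$. By~\eqref{eq:avg} and~\eqref{eq:linear} for the constant speed $1$, we have $g\le C(u-c_1)$, that is, $C-d(1)\ge Cc_1/u$. Let $\pi'$ be optimal in $M'$, with stationary measure $m'$. By~\eqref{eq:avg} in $M'$ and the inequality $Q(\cdot,\cdot\,;d)\ge g$,
\[
g'-g\ge\sum_sm'(s)\,(Q'-Q)(s,\pi'(s);d)=\sum_sm'(s)\,2u\epsilon s\,(C-d(s))\ge2Cc_1^2\epsilon.
\]
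Therefore $\eta:=(d'(1)-d(1))/2$ lies in $[Cc_1^2\epsilon/u,\,C/2]$ for every $\omega$. The gains are minima of finitely many affine functions of $\omega$. So $\omega\mapsto(d(1)+d'(1))/2$ is continuous from $[0,C]$ to itself, and we choose $\omega$ to be a fixed point. Then $d(1)=\omega-\eta$ and $d'(1)=\omega+\eta$. Comparing with speed $1$ in $M$ and with speed $2$ in $M'$, we get
\[
Q(1,a;d)-g\ge\eta\quad\text{for }a\ge2,\qquad Q'(1,a;d')-g'\ge\eta\quad\text{for }a\le1.
\]

\emph{Change of measure.} In $M'$, no event occurs with probability at least $(S-1)u/U$. The one-step $\chi^2$ divergence of $M$ from $M'$ in state $s$ is thus at most $2u\epsilon^2s/U+4u\epsilon^2s/U$. It follows that $\mathrm{KL}\le3u\epsilon^2T/U=c_1^2/2$ and $\mathrm{TV}\le c_1/2$. Identity~\eqref{eq:gaps} holds for any learner, and $\E[h_d(s_{T+1})]\le C/2$, with the same bound in $M'$. So the expected regrets satisfy
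\begin{align*}
R+R'&\ge\frac\eta U\sum_{t\le T}\big(\Pb(s_t=1,a_t\ge2)+\Pb'(s_t=1,a_t\le1)\big)-C\\
&\ge\frac\eta U\Big(\frac{c_1T}2-U\Big)-C\ge\frac{Cc_1^4}{2u\sqrt{6u}}\sqrt{\frac TU}-2C.
\end{align*}
This proves the claim for $T\ge U/u$. For $T<U/u$, identity~\eqref{eq:gaps} gives $R\ge-C/2$ for any $\omega$, which suffices if we take $c\le\sqrt u/2$. \qed

\section{Proof of Theorem~\ref{th:local}}\label{app:local}

\subsection{Regret when \texorpdfstring{$M$}{M} is out of the confidence bounds}

We use~\cite[Theorems~4 and~10]{MP} in the following form. Take $\nu\ge2$ i.i.d.\ variables in $[0,1]$ with variance $v_0$. With probability at least $1-5e^{-\ell_t}$, their empirical mean is within~\eqref{eq:bern} of their expectation, and $\sqrt{\hat v}\le\sqrt{v_0}+\sqrt{2\ell_t/(\nu-1)}$.

Call an episode starting at step $t$ \emph{good} if these two statements hold for all three estimates at every pair with $\nu_t(s,a)\ge2$. This event is in $\F_t$. The outcomes of successive visits to a pair can be drawn in advance as an i.i.d.\ sequence, and at most $2t$ states are reachable before step $t$. By a union bound over estimates, pairs and sample sizes, a bad episode starts at step $t$ with probability at most $3\cdot2tA\cdot t\cdot5e^{-\ell_t}=t^{-3}$.

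Before its last step, an episode starting at $t$ visits each pair at most $\nu_t(s,a)$ times, so it lasts at most $t$ steps. Bad episodes therefore contribute at most $\rmax\sum_tt^{-2}\le2\rmax$ to the expected regret.

\subsection{Regret when \texorpdfstring{$M$}{M} is in the confidence bounds}

The increments $d^*$ of the solution in condition~iii) are admissible in step~2 of the algorithm. In a good episode, $\min_a\underline Q(s,a;d^*)\le\gamma^*$ for all $s$. The chosen vector $d$ thus satisfies $\underline Q(s_t,a_t;d)\le\gamma^*$ at each step $t$ of the episode. Counts at most double during an episode. So~\eqref{eq:step}, condition~ii) and the widths of the intervals give, for $t\le T$,
\[
\E[c_t+h_d(s_{t+1})-h_d(s_t)\mid\F_t]-\gamma^*\lesssim\sqrt{\frac{v(s_t,a_t)\,\ell_T}{1+\nu_t(s_t,a_t)}}+\frac{\rmax\ell_T}{1+\nu_t(s_t,a_t)}.
\]
At most $P:=(\bar s+1)A$ pairs are visited. Summing pair by pair and applying Cauchy--Schwarz, the sum of the right-hand sides over $t\le T$ is at most a constant times
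\[
\sqrt{\ell_TP\textstyle\sum_{t\le T}v(s_t,a_t)}+\rmax\ell_TP\log_2(2T).
\]
There are at most $1+P\log_2(2T)$ episodes, and in each of them the terms in $h_d$ telescope to at most $\rmax\bar s$ in absolute value.

Finally, downward jumps exceed upward jumps by at most $s_1$, so
\[
\E\sum_{t\le T}v(s_t,a_t)\le\rmax^2(s_1+2\lambda T/U)+\sigma^2T.
\]
We take expectations and use $\E\sqrt{XY}\le\sqrt{\E X\,\E Y}$. By Lemma~\ref{lem:max}, $\E P\lesssim AH_T$ and $\E[P\bar s]\lesssim AH_T^2$. The theorem follows, since $s_1\le H_T$ and $\ell_T\lesssim\log(2AT)$. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Increments of the bias: proof of Lemma~\ref{lem:bias}}

If $\theta=0$, then $d=0$ and $g=\min_aw(a)$ solve~\eqref{eq:opt}, with $f=0$. Let $\theta>0$. State $0$ is then reachable from every state under every policy. After uniformization with a large enough constant, the MDP is unichain, so a solution exists. Take any solution.

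Let $\phi(y):=\max_a\{ay-w(a)\}$, which is non-decreasing and $\amax$-Lipschitz. With $\lambda_s:=\lambda(1-x(s))$ and $\mu=\theta/(S-1)$, identity~\eqref{eq:reduced} turns~\eqref{eq:opt} into
\begin{equation}\label{eq:phi}
g=\lambda\bar C-\phi(d(s))-\lambda_sf(s+1)+\mu sf(s),\qquad s\in\mathcal S.
\end{equation}
For $1\le s\le S-1$, write $\phi(d(s))-\phi(d(s-1))=y_s(f(s-1)-f(s))$ with $y_s\ge0$, and put $\beta_s:=y_s+\mu(s-1)$. Subtracting~\eqref{eq:phi} at $s-1$ from~\eqref{eq:phi} at $s$ gives
\[
\frac{\lambda+\theta}{S-1}f(s)+\lambda_s\big(f(s)-f(s+1)\big)=\beta_s\big(f(s-1)-f(s)\big).
\]
Since $\lambda_{S-1}=0$, a downward induction started with $z_S:=0$ shows that $f(s)=z_sf(s-1)$ for $1\le s\le S-1$, where
\[
z_s:=\frac{\beta_s}{\beta_s+\frac{\lambda+\theta}{S-1}+\lambda_s(1-z_{s+1})}\in[0,1).
\]
As $f(0)=\bar C$, the function $f$ is non-negative and non-increasing on $\mathcal S$. Hence $0\le d\le\bar C$.

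Subtracting~\eqref{eq:phi} at $0$ from~\eqref{eq:phi} at $s$ now yields
\[
\mu sf(s)+\big(\lambda f(1)-\lambda_sf(s+1)\big)=\phi(d(s))-\phi(0)\le C\amax.
\]
Both terms on the left are non-negative, which proves the second inequality in~\eqref{eq:flux}. Taking $s=S-1$ gives $\lambda f(1)\le C\amax$. The first inequality follows, because $\lambda_sf(s+1)\le\lambda f(1)$. \qed

\subsection{Maximal queue length: proof of Lemma~\ref{lem:max}}

Let $j_0:=\max\{s_1,\lceil2\lambda/\mu\rceil\}$. Above $j_0$, we have $q\ge2p$ for every action, so $2^{s_t}$ is a supermartingale during each excursion above $j_0$. Such an excursion starts at $j_0+1$, and it reaches $j_0+1+j$ with conditional probability at most $2^{-j}$. At most $T$ excursions start by step $T+1$. Hence $\Pb(\bar s\ge j_0+1+j)\le T2^{-j}$ for all $j\ge0$, which gives $\|\bar s+1\|_2\lesssim j_0+\log_2(2T)$. We also have $\bar s+1\le S$. \qed

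\subsection{Estimation of the rates: proof of Lemma~\ref{lem:est}}\label{app:est}

We let the algorithm run forever. Whatever the past, two consecutive steps contain one arrival and one miss with probability at least $p_0:=\lambda\mu/((S-1)U^2)$. So $B_t$ and $L_t$ each dominate a binomial variable with parameters $(\lfloor(t-1)/2\rfloor,p_0)$, and all $\tau_k,\tau'_k$ are almost surely finite. We treat arrivals; the argument for misses is identical.

\emph{Tail bounds.} Let $\alpha_t$ indicate an arrival at step $t$. For $k\in\mathcal D$, put
\[
Y_k:=\frac{\lambda}{\hat\lambda_k}=\frac1k\sum_{t\le\tau_k}p_t,\qquad Z_k:=\max\{Y_k,1/Y_k\}-1.
\]
For each real $\xi$, the process $\exp\big(\sum_{i\le t}(\xi\alpha_i-(e^\xi-1)p_i)\big)$ is a non-negative supermartingale. Stop it at $\tau_k$, take $e^\xi=1/y$ and apply Markov's inequality. With $I(y):=y-1-\log y$, this gives
\[
\Pb(Y_k\le y)\le e^{-kI(y)}\quad(0<y\le1),\qquad\Pb(Y_k\ge y)\le e^{-kI(y)}\quad(y\ge1).
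\]
For $z\ge0$, let $J(z):=I(1/(1+z))$, so that $J'(z)=z/(1+z)^2$. Comparing derivatives shows that $I(1+z)\ge J(z)$. Therefore
\begin{equation}\label{eq:Ztail}
\Pb(Z_k\ge z)\le2e^{-kJ(z)}.
\end{equation}
Since $1+z\le e^{1+J(z)}$ and $k\ge4$,
\begin{equation}\label{eq:int}
\int_0^\infty2ze^{-kJ(z)}\,dz\le2e^2\int_0^\infty J'(z)e^{-(k-2)J(z)}\,dz=\frac{2e^2}{k-2}\le\frac{30}k.
\end{equation}
Thus $\E Z_k^2\le60/k$. Moreover, for every $b\ge0$,
\begin{equation}\label{eq:bZ}
\big|(1-b)_+/Y_k-1\big|\le b+Z_k.
\end{equation}

\emph{Underestimation.} In $\E\sum_{t\in\mathcal T_N}\zeta_t$, the coefficient of $p_t$ is $\F_t$-measurable, so we may replace $p_t$ by $\alpha_t$. At most $4$ arrivals occur while $[B_t]=0$, and at most $k$ while $[B_t]=k$. By~\eqref{eq:bZ}, the arrival terms contribute at most
\[
4+\sum_{k\in\mathcal D,\,k<N}k\big(b(k,N)+\E Z_k\big)\le4+\sqrt N\sum_{j\ge1}2^{-j/2}\big(2\sqrt{j\log2}+\sqrt{60}\big)\lesssim\sqrt N.
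\]

\emph{Overestimation.} For $k\in\mathcal D$ with $k<N$, let $b:=b(k,N)$ and $O_k:=((1-b)_+/Y_k-1)_+$. If $b\ge1$, then $O_k=0$. Otherwise, we use $I(y_1y_2)=I(y_1)+I(y_2)+(1-y_1)(1-y_2)$ and $I(1-b)\ge b^2/2$ to obtain, for $z>0$,
\[
\Pb(O_k\ge z)=\Pb\Big(Y_k\le\frac{1-b}{1+z}\Big)\le e^{-kb^2/2}e^{-kJ(z)}=\frac{k^2}{N^2}e^{-kJ(z)}.
\]
By~\eqref{eq:int}, $\E O_k^2\le30k/N^2$.

Define $\varepsilon$ as the supremum of the $O_k$ for $k<N$, of the $Z_k$ for $k\ge N$, and of their analogues for misses. Since $b(k,N)=0$ for $k\ge N$, statements~i) and~ii) hold by construction. Finally,
\[
\E\varepsilon^2\le2\Big(\sum_{k\in\mathcal D,\,k<N}\frac{30k}{N^2}+\sum_{k\in\mathcal D,\,k\ge N}\frac{60}k\Big)\le\frac{300}N,
\]
which completes the proof. \qed

\subsection{A compensator inequality}

The following inequality is classical, and we include its short proof.

\begin{Lem}\label{lem:comp}
Let $X_1,\dots,X_T$ take values in $\{0,1\}$, and let $\bar X_t:=\E[X_t\mid\F_t]$. Then $\|\sum_t\bar X_t\|_2\le2\|\sum_tX_t\|_2$.
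\end{Lem}

\begin{proof}
The partial sum $\Sigma_t:=\sum_{i\le t}\bar X_i$ is $\F_t$-measurable and at most $\Sigma_T$. Hence
\[
\E\Sigma_T^2\le2\,\E\sum_t\bar X_t\Sigma_t=2\,\E\sum_tX_t\Sigma_t\le2\Big\|\sum_tX_t\Big\|_2\|\Sigma_T\|_2.\qedhere
\]
\end{proof}

\end{document}
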